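# WHAT DO CLEAN AND STM-CLEAN MINIMIZE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

STM-CLEAN is a soft thresholded version of the CLEAN algorithm, proposed by Solo for $l_1$-denoising. We ask whether either algorithm minimizes, for all data, *some* penalized least squares criterion, allowing any nonnegative penalty that does not depend on the data. We answer this for every design with unit columns and every gain $0<\alpha\le1$. STM-CLEAN does so if and only if $\alpha$ is at most an explicit critical gain, and it then solves the $l_1$ problem exactly. Threshold-stopped CLEAN with $\alpha<1$ does so if and only if the columns are orthonormal. With $\alpha=1$ it does so if and only if the signed columns split into mutually orthogonal lines and planar sets with quarter-turn symmetry, and it then solves the $l_0$ problem.

*Index Terms*: CLEAN, $l_1$ denoising, loop gain, matching pursuit, proximity operator.

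## 1. INTRODUCTION

CLEAN [1],[2], known in signal processing as matching pursuit [3], is defined by an iteration and not by a criterion. An early search for its implicit objective linked it to minimizing total flux [4]. Solo [5] showed that CLEAN, suitably stopped, decreases the $l_1$ penalized criterion of [6],[7] (the LASSO). He also introduced a modification, STM-CLEAN, and left open whether it reaches the minimum, although his simulations suggested that it does.

Two columns are enough to show that it need not (section 6). But either algorithm might still be exact for another penalty or another gain. We determine all the cases in which this happens, for gains up to 1.

The closest earlier results concern infinitesimal steps. Under a positive cone condition, forward stagewise regression, LARS and the LASSO coincide [8],[9], and that condition amounts to diagonal dominance of $(X^TX)^{-1}$ [10]. Here the steps are finite, the columns may be dependent, and the penalty is not specified in advance. STM-CLEAN is also an instance of the relaxation method [11],[12], whose classical theory gives convergence to some point of a polytope. We find when it always reaches the nearest point.

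Penalized least squares estimators were characterized in general in [13], and we use the symmetry test given there. Conditions for greedy and best $m$-term approximations to coincide were studied in [14]. That question is close to the last step of our unit gain proof, but our hypothesis does not prescribe the penalty.

Section 2 sets up the regression problem and section 3 recalls the algorithms. Section 4 treats STM-CLEAN and section 5 treats CLEAN. Examples are in section 6 and conclusions in section 7.

## 2. REGRESSION & PENALTIES

The design $X=(x_{(1)},\cdots,x_{(p)})$ has rank $r$ and unit columns, no two equal up to sign. The part of the data $y$ orthogonal to the columns plays no role, so we work in the column space and identify it with $\mathbb R^r$.

Call the vectors $\pm x_{(u)}$ *atoms*. The *peak* of a vector $e$ and, for $e\ne0$, its *peak set* are
$$m(e)=\|X^Te\|_\infty,\qquad F(e)=\{\text{atoms } x: x^Te=m(e)\}.$$
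Since $m$ is a norm, $m(e)\ge\sigma\|e\|$ for some $\sigma>0$. The coherence is $\kappa=\max_{u\ne v}|x_{(u)}^Tx_{(v)}|<1$, with $\kappa=0$ if $p=1$.

For $h>0$ let $J(b)=\frac12\|y-Xb\|^2+h\|b\|_1$. A vector $b$ minimizes $J$ if and only if $z=y-Xb$ obeys
$$m(z)\le h,\qquad \mathrm{sgn}(b_u)\,x_{(u)}^Tz=h\ \text{ whenever } b_u\neq0. \tag{2.1}$$
All minimizers have the same residual $\Pi(y)$. It is the nearest point to $y$ in $\{m\le h\}$, so $\Pi$ is continuous.

We call an estimator $\hat b(y)$ *variational* if there is a function $\phi:\mathbb R^p\to[0,\infty]$, not identically $\infty$, such that for every $y$,
$$\hat b(y)\ \text{ minimizes }\ \tfrac12\|y-Xb\|^2+\phi(b).$$
The penalty may be nonconvex or discontinuous. It may depend on $X$ and on tuning parameters, but not on $y$.

Let $V(y)$ be the minimum value and $\hat e(y)=y-X\hat b(y)$. Trying $\hat b(y)$ on the data $y+d$ gives
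$$V(y+d)\le V(y)+\hat e(y)^Td+\tfrac12\|d\|^2. \tag{2.2}$$
The next facts are standard, cf. [13].

**Lemma 1.** $V$ is locally Lipschitz, and $\nabla V=\hat e$ wherever $\hat e$ is continuous. If $\hat e(y)=Dy$ on an open set, then $D$ is symmetric.

*Proof.* The function $\frac12\|y\|^2-V(y)$ is finite and is a supremum of affine functions. So it is convex and locally Lipschitz. Applying (2.2) at $y$ and at $y+d$ gives the gradient. Finally, $D$ is a Hessian. ∎

Our estimators have $\hat b(0)=0$, so $\phi(0)<\infty$. We subtract this constant from $V$. Then $V$ is bounded below, and $V(y)=\frac12\|y\|^2$ whenever $\hat b(y)=0$.

## 3. CLEAN & STM-CLEAN

Fix a gain $0<\alpha\le1$. Both algorithms start from $b=0$, $e=y$. A step takes the atom $x=\pm x_{(u)}\in F(e)$ of least index $u$, replaces $e$ by $e-\rho x$, and adds $\pm\rho$ to $b_u$. The rules are
$$\text{CLEAN:}\quad \rho=\alpha\, m(e),\quad\text{while } m(e)>\lambda,$$
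$$\text{STM-CLEAN:}\quad \rho=\alpha\,(m(e)-h),\quad\text{while } m(e)>h,$$
where $\lambda,h>0$. The modified algorithm of [5] has $\alpha=1$.

**Lemma 2.** CLEAN stops after finitely many steps. STM-CLEAN converges to a limit $\hat b(y)$, and
$$\hat b(y)=0\ \text{ if } m(y)\le h,\qquad m(\hat e(y))=h\ \text{ if } m(y)>h. \tag{3.1}$$

*Proof.* A step lowers $\|e\|^2$ by $\rho(2m(e)-\rho)\ge\sigma\rho\|e\|$, so it lowers $\|e\|$ by at least $\sigma\rho/2$. Hence the steps are summable. For CLEAN each exceeds $\alpha\lambda$. For STM-CLEAN the chosen atom keeps a correlation of at least $h$, so $m(e)$ stays at or above $h$, while $m(e)-h=\rho/\alpha\to0$. ∎

Each rule depends only on the current residual. So if one step takes $y$ to $y'$, then
$$\hat e(y')=\hat e(y). \tag{3.2}$$

## 4. L₁-DENOISING

### 4.1. The Limit Set Determines the Fit

Property (3.1) says that the estimate lies in the limit set $L$ of [5]. This is much weaker than (2.1). For a variational estimator, however, it is enough to determine the fit.

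**Theorem 1.** Any variational estimator obeying (3.1) has the LASSO residual: $\hat e(y)=\Pi(y)$ for all $y$.

*Proof.* Let $J_*(y)=\min_bJ(b)$. We show that $V=J_*$.

Since $m(\hat e)\le h$ everywhere, $N$ applications of (2.2) with $d=Xb/N$ give, as $N\to\infty$,
$$V(z+Xb)\le V(z)+h\|b\|_1.$$
Take $b$ to minimize $J$ and $z=\Pi(y)$. Then $V(z)=\frac12\|z\|^2$, so $V(y)\le J_*(y)$.

For the converse fix $0<\theta<1$. Since $V$ is continuous and bounded below, $V(y-Xb)+\theta h\|b\|_1$ has a minimizer $b$. Put $z=y-Xb$ and suppose $m(z)>h$. By (3.1) some atom has $x^T\hat e(z)=h$. Change one coefficient so that $z$ becomes $z-tx$. By (2.2) the objective changes by at most
$$-th+\tfrac12t^2+\theta th,$$
which is negative for small $t>0$. This contradiction shows that $m(z)\le h$. Comparing $b$ with $0$ now gives
$$V(y)\ge\tfrac12\|z\|^2+\theta h\|b\|_1\ge\theta J_*(y).$$
Let $\theta\to1$ to get $V=J_*$.

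Finally $J_*$ is convex, so it has a subgradient $g$ at $y$, and (2.2) forces $g=\hat e(y)$. The LASSO itself obeys (2.2), so also $g=\Pi(y)$. ∎

*Remark.* Condition (3.1) is an eikonal equation $m(\nabla V)=h$, and the proof is modelled on uniqueness for semiconcave solutions of such equations [15]. The Dantzig selector [16] also obeys (3.1), as do LARS and infinitesimal forward stagewise regression stopped at peak $h$. So none of them is variational on a design where its fit ever differs from that of the LASSO.

### 4.2. The Critical Gain

For a peak set $F=F(z)$, let $c_F$ be the vector in $\mathrm{span}\,F$ with $x^Tc_F=1$ for all $x\in F$. It is the projection of $z/m(z)$ onto that span, and is the equiangular direction of [8]. Write $\mathrm{cone}\,F$ for the set of nonnegative combinations of $F$. Consider the condition
$$c_F-\alpha x\in\mathrm{cone}\,F\quad\text{for every peak set } F \text{ and every } x\in F. \tag{4.1}$$
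The positive $\alpha$ obeying (4.1) form an interval $(0,\alpha_*]$, which defines the *critical gain* $\alpha_*=\alpha_*(X)$. If there are none we put $\alpha_*=0$. It can be found by finitely many linear programs and does not depend on $h$.

**Theorem 2.** For any design, any $h>0$ and $0<\alpha\le1$, the following are equivalent:

(i) STM-CLEAN is variational.

(ii) For every $y$, the limit of STM-CLEAN minimizes $J$.

(iii) $\alpha\le\alpha_*(X)$.

*Proof.* Clearly (ii) implies (i).

*(iii) implies (ii).* Let $R=m(e)-h>0$ and $x\in F(e)$. Follow the LARS path from $e$: move in the direction $-c_F$, where $F$ is the current peak set, until a new atom joins $F$ or the peak reaches $h$, and repeat. The peak falls at unit rate and the peak sets increase. So after finitely many stages we reach
$$z=e-\sum_it_ic_{F_i},\qquad t_i\ge0,\qquad\sum_it_i=R,$$
with $m(z)=h$ and $x\in F_i\subset F(z)$ for all $i$. By (4.1),
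$$(e-\alpha Rx)-z=\sum_it_i(c_{F_i}-\alpha x)\in\mathrm{cone}\,F(z).$$
Adding $\alpha Rx$ shows that $e-z$ lies in this cone too. By (2.1), $\Pi(e-\alpha Rx)=z=\Pi(e)$.

Thus $\Pi$ is constant along the run, and every chosen atom has correlation $h$ with $\Pi(y)$. In the limit $\hat e=\Pi(\hat e)=\Pi(y)$. Hence $\hat b$ obeys (2.1).

*(i) implies (iii).* By Theorem 1 and (3.2), no step changes $\Pi$. Fix $F=F(z)$ with $m(z)=h$. Let $N(w)$ be $w$ minus its projection onto $\mathrm{cone}\,F$. Then $N$ is continuous, $N(w)^Tw=\|N(w)\|^2$, and $x^TN(w)\le0$ for $x\in F$. The projection is a nonnegative combination of atoms of $F$ orthogonal to $N(w)$. So (2.1) gives
$$\Pi(z+tw)=z+tN(w)\quad\text{for small } t>0.$$

Take $x\in F$ and $w=c_F+\epsilon x$ with $\epsilon>0$. For small $t$ the only peak atom of $z+tw$ is $x$, and the step is $\alpha t(1+\epsilon)$. Therefore $N(w)=N(w-\alpha(1+\epsilon)x)$. Letting $\epsilon\to0$,
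$$q:=N(c_F)=N(c_F-\alpha x).$$
It follows that $q^Tc_F=\|q\|^2=q^T(c_F-\alpha x)$, so $q^Tx=0$. This holds for all $x\in F$, and $q\in\mathrm{span}\,F$. Hence $q=0$, which gives (4.1). ∎

The critical gain is often explicit.

**Theorem 3.** (i) Always $\alpha_*\le1/(1+\kappa)$.

(ii) If the columns are independent and $H=(X^TX)^{-1}$, then $\alpha_*=\max(\delta,0)$, where
$$\delta=\min_u\Big(H_{uu}-\sum_{v\ne u}|H_{uv}|\Big).$$

*Proof.* (i) A single atom is a peak set, so $\alpha_*\le1$. If $\kappa>0$, take atoms with $x^Tx'=\kappa$. Then $F=F(x+x')=\{x,x'\}$ and $c_F=(x+x')/(1+\kappa)$.

(ii) Each sign vector $s$ gives a peak set $F=\{s_ux_{(u)}\}$ with $c_F=XHs$. The coefficient of $s_ux_{(u)}$ is $s_u(Hs)_u$, whose minimum over $s$ and $u$ is $\delta$. So $\alpha_*\le\max(\delta,0)$.

Now let $\delta>0$ and let $F$ be any peak set. Write $c_F=Xw$ and $\gamma=X^Tc_F$, so that $w=H\gamma$. At any index where $|\gamma_u|$ is largest,
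$$\mathrm{sgn}(\gamma_u)w_u\ge\delta|\gamma_u|>0.$$
Since $w$ is supported on the indices of $F$, such an index is one of them, and the largest value is 1. The inequality therefore holds at every index of $F$, giving (4.1) with $\alpha=\delta$. ∎

*Remark.* In particular, STM-CLEAN with $\alpha=1$ is variational only for orthonormal columns.

## 5. CLEAN & L₀-DENOISING

We turn to the unmodified algorithm. Call a design *split* if its atoms fall into mutually orthogonal groups, where each group is either a pair $\pm x$, or spans a plane and is invariant under rotation of that plane by $90^\circ$.

**Theorem 4.** Let $\lambda>0$.

(i) For $0<\alpha<1$, CLEAN is variational if and only if the columns are orthonormal.

(ii) For $\alpha=1$, CLEAN is variational if and only if the design is split. It then minimizes $\frac12\|y-Xb\|^2+\frac12\lambda^2\|b\|_0$, where $\|b\|_0$ counts the nonzero coefficients.

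### 5.1. Gains Below One

*Proof of (i).* For orthonormal columns, $\hat b_u=\psi(x_{(u)}^Ty)$. Here $\psi(t)=t(1-(1-\alpha)^k)$, and $k\ge0$ is least with $(1-\alpha)^k|t|\le\lambda$. The function $\psi$ is nondecreasing, so $\Psi(t)=\int_0^t\psi$ is convex. Also $\Psi(t)\le t^2/2$. With $\Psi^*$ the convex conjugate, $\sum_u(\Psi^*(b_u)-b_u^2/2)$ is therefore a nonnegative penalty that yields $\hat b$.

Conversely, suppose $x^Tx'=\kappa>0$. Choose $s<1$ so close to 1 that $T=(s+\alpha\kappa)/(1-\alpha)>1$. Start from $Tx+x'$, ignoring the threshold for now.

The unique peak atom is $x$, with peak $T+\kappa$, and the residual becomes $sx+x'$. The unique peak atom is now $x'$, with the smaller peak $m_2=1+s\kappa$. The next residual is $sx+s'x'$, where $s'=1-\alpha m_2\in(-1,1)$. Its peak is at most
$$\max(s+\kappa,\ s\kappa+|s'|)<m_2.$$
So, after rescaling the data, CLEAN makes exactly these two steps on an open set. There
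$$\hat e(y)=(I-\alpha x'x'^T)(I-\alpha xx^T)y.$$
This matrix is not symmetric, contrary to Lemma 1. ∎

### 5.2. Unit Gain

*Proof of (ii).* For a split design, both CLEAN and the $l_0$ problem separate over the groups. On a line, CLEAN is hard thresholding. In a plane, the first step gives the best one-atom fit and leaves a residual parallel to an atom, which a second step removes. The two peaks obey $m_1\ge m_2$. The best costs with 0, 1 and 2 atoms are
$$\tfrac12(m_1^2+m_2^2),\qquad \tfrac12(\lambda^2+m_2^2),\qquad \lambda^2,$$
and the stopping rule selects the least.

Now assume that CLEAN is variational. By scaling, it is then variational for every threshold. Put $Q_x=I-xx^T$. Let $v_1,v_2,\cdots$ be the atoms and $m_1(y),m_2(y),\cdots$ the peaks of the *unstopped* run from $y$, with $m_k=0$ once the residual vanishes. Note that $m_k(ty)=|t|m_k(y)$ and $\sum m_k^2\le\|y\|^2$.

Consider the countable family consisting of the zero form and all linear forms $y\mapsto v^TQ_{x_k}\cdots Q_{x_1}y$, with $k\ge0$ and $v,x_i$ atoms. Call $y$ *generic* if distinct forms take distinct values at $y$. Almost every $y$ is generic. Near a generic point any initial part of the run is constant, each peak is linear, and equalities between peaks persist.

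We also use a simple *priming* device. Let $x_1,\cdots,x_k$ be orthonormal atoms and let $z$ be orthogonal to them. Take $M_1\gg\cdots\gg M_k\gg\|z\|$. Since $\kappa<1$, the run from any point near $\sum M_ix_i+z$ begins with $x_1,\cdots,x_k$. These steps have strictly decreasing peaks well above $m(z)$, and they leave a residual near $z$.

**Step 1: the peaks are nonincreasing in $k$ and continuous in $y$.**

Fix an atom $x$ and consider the open convex set
$$U=\{y:F(y)=\{x\},\ m(y)>\lambda\}.$$
Near almost every point of $U$ we have $\hat e(y)=Dy$ with $Dx=0$. By Lemma 1, $D$ is symmetric, so $\hat e(y)\perp x$. By (3.2), $\hat e(Q_xy)=\hat e(y)$. Arguing from (2.2) as in Lemma 1, the function $y\mapsto V(Q_xy)$ has gradient $Q_x\hat e(y)=\hat e(y)=\nabla V(y)$ there.

So the locally Lipschitz function $V(y)-V(Q_xy)$ is constant on the closure of $U$. Evaluating it at $\lambda x$ gives
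$$V(y)=\tfrac12\lambda^2+V(Q_xy)\quad\text{if } x\in F(y),\ m(y)\ge\lambda. \tag{5.1}$$
Iterating, $\frac12\|y\|^2-V(y)$ is the sum of $\frac12(m_k^2-\lambda^2)$ over the steps taken. In particular it is positive when $m(y)>\lambda$.

If $m(y)=\lambda$, then (5.1) gives $V(Q_xy)=\frac12\|Q_xy\|^2$, and hence $m(Q_xy)\le\lambda$. By scaling, peaks never increase. Thus for every $\lambda>0$, the corresponding $V$ obeys
$$\tfrac12\|y\|^2-V(y)=\tfrac12\sum_k\big(m_k(y)^2-\lambda^2\big)_+. \tag{5.2}$$
These sums are therefore continuous in $y$, and they have at most $\|y\|^2/\lambda^2$ nonzero terms. As $\lambda$ varies they determine the nonincreasing sequence $(m_k)$. So if $y_i\to y$, every subsequential limit of the sequences $(m_k(y_i))_k$ equals $(m_k(y))_k$. This proves continuity.

**Step 2: a generic run defines an orthogonal basis.**

At a generic $y$, group the steps into *blocks* $B_1,B_2,\cdots$ of equal positive peak. Near $y$ the peak of $B_i$ is a linear form $g_i^Ty$. Take $\lambda$ just below this peak and differentiate (5.2). By Lemma 1,
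$$\sum_{l\le i}(g_l^Ty)\sum_{k\in B_l}v_k=\sum_{l\le i}|B_l|(g_l^Ty)g_l.$$
Hence $g_i$ is the mean of the atoms used in $B_i$. The residual after $B_i$ is $D_iy$, where
$$D_i=I-\sum_{l\le i}|B_l|g_lg_l^T.$$
Each step lowers $\|e\|^2$ by its squared peak, so $\|D_iy\|^2=y^TD_iy$ on an open set. Thus the $D_i$ are decreasing orthogonal projections, and the vectors $|B_i|^{1/2}g_i$ are orthonormal. So the run terminates. Since it reaches zero on a neighbourhood of $y$, it has exactly $r$ blocks.

If $e$ is the residual at the start of $B_i$, then $\sigma\|e\|\le m(e)=g_i^Te$, which gives $|B_i|\le\sigma^{-2}$. Generic runs thus have bounded length. Finitely many hyperplanes therefore cut $\mathbb R^r$ into open chambers, on each of which the whole run and its blocks are constant.

**Step 3: all generic runs have the same length.**

Suppose two adjacent chambers have run lengths $\ell>\ell'$ and block means $g_i$ and $g_i'$. Let $W$ be the hyperplane of their common wall. By Step 1 their peak forms agree on $W$. The last peak of the first chamber therefore vanishes on $W$, so
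$$W=g_r^\perp=\mathrm{span}(g_1,\cdots,g_{r-1}).$$

Suppose some peak of the second chamber also vanishes on $W$. By monotonicity and orthogonality it belongs to the last block, and $g_r'$ is parallel to $g_r$. In both chambers the last block then starts from a nonzero multiple of $g_r$, so the two last blocks have equal length. The earlier steps are exactly those whose peaks do not vanish on $W$, so they too are equal in number. This gives $\ell=\ell'$, a contradiction.

Otherwise each of the $r$ vectors $g_l'$ has one of $g_1,\cdots,g_{r-1}$ as its projection onto $W$. So two of them have the form $g_i+tg_r$ and $g_i+t'g_r$ with $i<r$. They are orthogonal, so $tt'<0$, and we may suppose $t>0$. In the first chamber, let $e$ be the residual at the start of $B_i$. Then $g_i^Te=m(e)$ and $g_r^Te>0$, so
$$(g_i+tg_r)^Te>m(e).$$
This is impossible for a mean of atoms. Adjacent chambers, and hence all chambers, have equal run lengths.

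**Step 4: every block is a single step.**

Suppose not. Choose a generic $y$ for which a block of size $j\ge2$ is preceded by as few steps as possible, say $k$. We have $k\ge1$, since $g_1=v_1$ is a unit vector. The atoms $v_1,\cdots,v_k$ are orthonormal.

Let $g$ be the mean of this block, let $e$ and $f$ be the residuals before and after it, and put $S=\mathrm{span}(v_1,\cdots,v_k,g)$. Then $f$ is the projection of $y$ onto $S^\perp$. By genericity every $v\in F(e)$ has $D_kv=g$, so $F(e)\subset S$.

The affine space $f+S$ contains $y$, so generic points are dense in it. Choose one, $y'$, close to the primed point $\sum_{i<k}M_iv_i+e$. Its run begins with $v_1,\cdots,v_{k-1}$. By Step 1 its next $j$ peaks are close to $m(e)$ and separated from all the others, so they form a union of blocks.

The mean $g'$ of any such block is orthogonal to $v_1,\cdots,v_{k-1}$, so $g'^Te$ is close to $m(e)$. There are only finitely many means of at most $j$ atoms. For $y'$ close enough, the atoms of these blocks must therefore lie in $F(e)\subset S$.

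As $\dim S=k+1$, there are at most two such blocks. A single block would contradict the minimality of $k$. Two blocks exhaust $S$, so the run from $y'$ reaches $f$ in $k-1+j$ steps. It is then one step shorter than the run from $y$, contrary to Step 3.

Thus a generic run uses $r$ orthonormal atoms. By priming we obtain:

**(P)** If $z\ne0$ is orthogonal to an orthonormal set of atoms, then so is some atom of $F(z)$.

In particular, every orthonormal set of atoms extends to an orthonormal basis of atoms.

**Step 5: (P) forces the design to be split.**

We use an extremal choice, in the manner of Kelly's proof of the Sylvester–Gallai theorem [17]. If the columns are not orthonormal, take atoms $x,x'$ with the least positive correlation $\epsilon=x^Tx'<1$. Let $E$ be their plane.

Apply (P) to $x'-\epsilon x$, which is orthogonal to $x$. This gives an atom $a\perp x$ with $a^Tx'\ge1-\epsilon^2$. Extend $x,a$ to an orthonormal basis of atoms. Any further nonzero coordinate of $x'$ would have modulus at least $\epsilon$, giving
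$$1\ge2\epsilon^2+(1-\epsilon^2)^2=1+\epsilon^4.$$
So there is none, and $a\in E$. By symmetry $E$ contains an atom $a'\perp x'$, and $|a^Ta'|=\epsilon$.

If an atom $v$ is orthogonal to $x$, then $|v^Ta'|=\epsilon|v^Ta|$. By the minimality of $\epsilon$, either $v=\pm a$ or $v\perp E$. Likewise, using $x'$, an atom orthogonal to $a$ is $\pm x$ or is orthogonal to $E$. Hence (P) gives
$$m(w\pm a)\le1,\qquad m(w\pm x)\le1\qquad\text{for every unit } w\perp E.$$

Write an atom outside $E$ as $\xi x+\eta a+\zeta w$, with such a $w$ and $\zeta>0$. The last display gives $|\xi|,|\eta|\le1-\zeta$. Therefore $1-\zeta^2\le2(1-\zeta)^2$, so $\zeta=1$ or $\zeta\le1/3$.

The projection of any atom onto $E$ thus has squared length 0 or at least $8/9$. Over an orthonormal basis these squared lengths sum to 2, so exactly two are nonzero and both equal 1. Every atom belongs to such a basis. Hence every atom lies in $E$ or in $E^\perp$, and each atom in $E$ has an orthogonal partner in $E$.

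The atoms in $E$ therefore form a group with quarter-turn symmetry. Those in $E^\perp$ span it and inherit (P). Induction on the rank completes the proof. ∎

## 6. EXAMPLES

*Two columns.* Take correlation $1/2$, $h=1$ and $X^Ty=(5,4)^T$. The minimizer of $J$ is $(10/3,4/3)^T$. With unit gain, STM-CLEAN stops after two steps at $(4,1)^T$, where $X^Te=(1/2,1)^T$. All signs agree, so the sign check used in the simulations of [5] cannot detect the error. Here $\alpha_*=2/3$, and any gain up to that value gives the exact minimizer for all data.

*Exponential beam.* If $(X^TX)_{uv}=\beta^{|u-v|}$ with $0<\beta<1$ and $p\ge3$, then $H$ is tridiagonal. Theorem 3 gives $\alpha_*=(1-\beta)/(1+\beta)$, whatever the number of pixels.

*An overcomplete design.* Let the atoms be all $2^r$ vectors with entries $\pm r^{-1/2}$, where $r\ge2$. A peak set with more than one atom is a subcube on which $k<r$ signs are fixed. If $x,x'$ are opposite vertices of it, then $c_F=\frac r{2k}(x+x')$. With Theorem 3(i) this gives $\alpha_*=r/(2r-2)$. So gain $1/2$ is exact in every dimension, although the number of columns is exponential.

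*Gaussian designs.* As in [5], let $X$ be an $n\times p$ standard Gaussian matrix with its columns scaled to unit length. If $p/\sqrt n\to\tau\in(0,\infty)$, then in probability
$$\alpha_*\to\big(1-\tau\sqrt{2/\pi}\,\big)_+.$$
To see this, write $X^TX=I-A$. Before scaling, the singular values lie within $2\sqrt p$ of $\sqrt n$ with probability at least $1-2e^{-p/2}$ [18]. Hence $\|A\|_2=O(\sqrt{p/n})$, and $H-I-A=A^2H$ has absolute row sums $O(p^{3/2}/n)\to0$.

Given column $u$, the $p-1$ numbers $|A_{uv}|$ are independent, with mean $(1+o(1))\sqrt{2/(\pi n)}$ and fourth moment $O(n^{-2})$. A fourth moment bound and a union bound show that all absolute row sums of $A$ tend uniformly to $\tau\sqrt{2/\pi}$. Now apply Theorem 3.

## 7. CONCLUSIONS

For gains up to 1 we have found every design on which CLEAN or STM-CLEAN is a penalized least squares estimator with a nonnegative penalty. STM-CLEAN does exact $l_1$-denoising up to a critical gain. Above that gain no such penalty describes it, although it may still be exact for particular data. Outside the orthonormal case, CLEAN has a criterion only at unit gain on a split design, where it does $l_0$-denoising. We have not treated gains between 1 and 2, or sign-CLEAN.
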